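# Conditioning and combining evidence: dictatorship theorems for belief functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a fused belief function, conditioned on a sub-frame, can be computed from the conditionals of the sources on that sub-frame. Conditioning is that of Fagin and Halpern, frames are finite, and sources and outputs give positive belief to every singleton. On a common frame with at least four elements, a combination rule with this property either returns one fixed source or produces conditionals on pairs that ignore all sources. No continuity, linearity or symmetry is assumed, and the statement fails on three elements.

When the frames share at least five elements, the obstruction is as large as possible. A rule that preserves unanimous near-certainty on pairs either has a weak dictator, or turns identical source conditionals into fused beliefs arbitrarily close to 1 in one case and to 0 in another. Every such rule that is symmetric in two or more sources does the latter. If the output may be a convex set of probabilities, and identical source conditionals must reproduce near-certainty, the dictator is replaced by an oligarchy.

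*Keywords:* Dempster–Shafer theory; Fagin–Halpern conditional; Evidence combination; Non-exhaustive frames; Opinion pooling

## 1. Introduction

Dempster–Shafer (DS) theory [1] represents partial knowledge by belief functions. Most of its applications need both to condition a body of evidence and to combine several of them. The conditional of Fagin and Halpern (FH) [2,3] is a natural choice for the first task, since it gives the exact bounds on the Bayesian conditionals compatible with the evidence.

Kulasekere, Premaratne, Dewasurendra, Shyu and Bauer [4] based an updating strategy on this conditional. They also proposed a *conditional approach* to combination, in which sources with different frames are first conditioned on what they have in common. This approach has since been developed further [5,6]. Two issues were left open in [4]: combination across frames, and the non-commutativity of conditioning and updating.

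Consider a sensor network in which a relay node is interested only in a set $A$ of hypotheses. It conditions each passing message on $A$ and combines the results. A fusion centre combines the complete messages and then conditions on $A$. Can the network be designed so that the two agree? This requires the fused conditional on $A$ to depend only on the source conditionals on $A$. We call this property *locality*.

Neighbouring theories suggest that it can. Dempster's rule commutes with Dempster's conditioning. Geometric pooling of probabilities commutes with Bayesian conditioning, and is characterized by requirements of this kind [7–9]. Taking convex hulls of sets of probabilities commutes with it too [10]. The closest impossibility results restrict the form of the pool, for example to linear pools [11] or to the wider class treated in [12]. Wagner [13] studies proposition-wise pooling of belief functions, and Casanova, Miranda and Zaffalon [14] obtain dictatorship and oligarchy theorems for sets of desirable gambles under Arrow-type independence.

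In this paper we allow an arbitrary rule on belief functions with positive singleton masses. Section 3 shows that, on four or more elements, a local rule whose conditionals on pairs respond to the evidence must copy one source (Theorem 5). Section 4 shows that tolerating errors does not rescue a fair rule. On five or more elements, every symmetric rule for two or more sources that preserves unanimous near-certainty has worst-case discrepancy 1, the largest possible (Corollary 11). The underlying result, Theorem 8, also covers different frames and, under a stronger consistency requirement, set-valued outputs.

These results resemble Arrow's theorem [15], but locality is much less restrictive than ordinal independence: the rule sees numerical odds and may compare them across sources. We borrow the weakening of independence to the absence of reversals from Baigent [16]. The oligarchy and interval-order arguments have antecedents in [17] and [18]. The new step uses dilation [19] to show that a source which can be overruled can be ignored.

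## 2. Preliminaries

### 2.1. Belief functions and conditionals

Let $\Theta$ be a frame with $n$ elements. A mass assignment $m$ is a probability distribution on its nonempty subsets, and the sets of positive mass are its *focal elements*. We abbreviate belief and plausibility by

$$v(B)=\sum_{S\subseteq B}m(S),\qquad u(B)=1-v(\Theta-B),$$

and write $x$ for $\{x\}$. The *interval* of $x$ is $[v(x),u(x)]$. Its *width* $u(x)-v(x)$ is the total mass of the non-singleton focal elements containing $x$.

A belief function is *positive* if $v(x)>0$ for all $x$. The set of positive belief functions on $\Theta$ is denoted by $\mathscr B(\Theta)$. The *core* of $v$ is the set of probabilities $P\ge v$.

**Theorem 1** [2,3]. *For $v\in\mathscr B(\Theta)$ and $\emptyset\ne A\subseteq\Theta$, the formulas*

$$v(B|A)=\frac{v(B)}{v(B)+u(A-B)},\qquad u(B|A)=\frac{u(B)}{u(B)+v(A-B)},\qquad B\subseteq A, \tag{1}$$

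*define a belief function $v|A\in\mathscr B(A)$ and its plausibility. Moreover, $v(B|A)$ is the minimum of $P(B|A)$ over the core of $v$.*

Thus, for disjoint nonempty $B,D$, the minimum of $P(B)/P(D)$ over the core is $v(B)/u(D)$.

### 2.2. Sources with prescribed intervals

Only ratios occur in (1). We therefore specify the masses and intervals of a source up to a common positive factor.

**Lemma 2.** *Intervals $[l_x,l_x+e_x]$, $x\in\Theta$, with $l_x>0$ and $e_x\ge0$, belong to a positive belief function, up to a common factor, iff*

$$e_x\le\sum_{y\ne x}e_y\qquad\text{for every }x. \tag{2}$$

**Proof.** A non-singleton focal element containing $x$ contains another element, so (2) is necessary.

Conversely, give $x$ the mass $l_x$. If some width is positive, arrange arcs of lengths $e_x$ around a circle. By (2), almost every point lies in a different arc from its antipode. Give $\{x,y\}$ the measure of the points in arc $x$ whose antipodes lie in arc $y$. This is symmetric in $x,y$ and produces the required widths. □

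We use two further constructions. In both, every singleton whose mass is not specified receives mass 1.

(1) *Star sources.* Intervals on a proper subset $A$ of the frame can be prescribed freely. Choose a hub $\omega\notin A$, and give mass $l_x$ to $x$ and $e_x$ to $\{x,\omega\}$ for $x\in A$. Both $v$ and $u$ are then additive on subsets of $A$. An interval $[p,p]$ is called a *weight* $p$.

(2) *Extensions.* Given a member of $\mathscr B(A)$, keep its masses and give arbitrary positive masses to the singletons outside $A$. Conditioning the result on $A$ returns the given belief function.

In particular, consider a star source with intervals $[l,h]$ at $x$ and $[y^-,y^+]$ at $y$, and weight 1 at $z$. Its conditional on $\{x,y,z\}$ gives $x$ and $z$ the intervals

$$[X^-,X^+]=\left[\frac{l}{l+1+y^+},\frac{h}{h+1+y^-}\right],\qquad [Z^-,Z^+]=\left[\frac1{1+h+y^+},\frac1{1+l+y^-}\right]. \tag{3}$$

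## 3. Combining evidence locally

A *profile* is a list $\mathbf v=(v_1,\dots,v_N)$ of positive belief functions, where $N\ge1$ is fixed. In this section a *rule* is any map $F:\mathscr B(\Theta)^N\to\mathscr B(\Theta)$. We write $v'=F(\mathbf v)$, and $u'$ for its plausibility.

**Definition 3** (*Locality*). Two profiles *agree on $A$* if corresponding sources have the same conditional on $A$. A rule is *local on $A$* if profiles that agree on $A$ have the same $v'|A$. It is *local* if this holds for every nonempty $A$. It is *blind* if $v'|\{x,y\}$ is independent of the profile for every pair $\{x,y\}$.

A blind rule gives the same verdict between $x$ and $y$ whether all sources favour $x$ or all favour $y$.

### 3.1. Rules that are local on pairs

Define vectors $g(x)\in\mathbb R^N$ and $d(x)\in[0,\infty)^N$ by

$$g_t(x)=\log\big(v_t(x)u_t(x)\big),\qquad d_t(x)=\log\big(u_t(x)/v_t(x)\big).$$

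Define the numbers $g'(x),d'(x)$ likewise for the output. By (1), knowing the source conditionals on $\{x,y\}$ is equivalent to knowing $g(x)-g(y)$ and $d(x)+d(y)$.

**Theorem 4.** *Let $n\ge4$ and let $F$ be local on all pairs. Then one of the following holds.*

(i) *$F$ is blind.*

(ii) *The output is always a probability, with $v'(x)\propto\exp\big((\kappa_x+\Lambda(g(x)))/2\big)$ for constants $\kappa_x$ and a nonzero additive map $\Lambda:\mathbb R^N\to\mathbb R$.*

(iii) *There is a fixed source $t$ such that $v'(x)=\sigma v_t(x)$ and $u'(x)=\sigma u_t(x)$ for all $x$, where $\sigma>0$ may depend on the profile.*

**Proof.** By locality there are functions $\phi_{xy},\psi_{xy}$ whose values at $\big(g(x)-g(y),\,d(x)+d(y)\big)$ are $g'(x)-g'(y)$ and $d'(x)+d'(y)$, respectively.

*Step 1: the form of $g'$.* Intervals at three distinct elements can be prescribed freely. Hence, for all $c,\tilde c\in\mathbb R^N$ and all nonnegative vectors $p,q,r$,

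$$\phi_{xy}(c,p+q)+\phi_{yz}(\tilde c,q+r)=\phi_{xz}(c+\tilde c,p+r). \tag{4}$$

Let $\Delta_{xy},\Delta_{yz},\Delta_{xz}$ be the changes in these three terms when their second argument goes from $0$ to a vector $\ell$. Setting just one of $p,q,r$ equal to $\ell$, and the others to $0$, gives

$$\Delta_{xy}=\Delta_{xz},\qquad \Delta_{xy}+\Delta_{yz}=0,\qquad \Delta_{yz}=\Delta_{xz}.$$

So all three vanish, and the second argument may be dropped.

Taking $c=0$ or $\tilde c=0$ in (4) now shows that $\phi_{xy}(\cdot)-\phi_{xy}(0)$ is the same function $\Lambda$ for every ordered pair. By (4) it is additive, so $\Lambda(c)=\sum_t\Lambda_t(c_t)$ with each $\Lambda_t$ additive. Let $\kappa_x$ be the value of $g'(x)$ when all sources are the uniform probability. Then, in every profile,

$$g'(x)-\kappa_x-\Lambda(g(x))\quad\text{is independent of }x. \tag{5}$$

*Step 2: the form of $d'$.* For distinct $x,y,z$ we have

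$$2d'(x)=\psi_{xy}+\psi_{xz}-\psi_{yz}. \tag{6}$$

Since $n\ge4$, changing the intervals at any one element other than $x$ leaves $d'(x)$ unchanged: choose $y,z$ to avoid that element.

Fix the intervals at $x$ in all sources. Consider the choices of the remaining intervals that have positive widths and satisfy (2) strictly. They form a nonempty open convex set $\Omega$. Any two points of $\Omega$ are joined by finitely many changes of one coordinate, so $d'(x)$ is constant on $\Omega$. By scale invariance, this constant is a function $\delta_x(d(x))\ge0$.

Now prescribe arbitrary intervals at $x$ and $y$, and give all other elements the same sufficiently large width. Giving $y$ that width too puts the profile in $\Omega$ without changing $d'(x)$. Thus $d'(x)=\delta_x(d(x))$, and likewise for $y$. Consequently

$$\psi_{xy}(c,p+q)=\delta_x(p)+\delta_y(q)\qquad\text{for all }c\text{ and all }p,q\ge0.$$

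It follows that $\delta_x(\cdot)-\delta_x(0)$ is independent of $x$ and additive. It is bounded below, hence nonnegative, hence monotone and linear. Write it as $p\mapsto\mu\cdot p$ with $\mu\ge0$. By (6), every profile satisfies

$$d'(x)=\delta_x(0)+\mu\cdot d(x). \tag{7}$$

*Step 3: the output must satisfy* (2). By (5) and (7), the output widths are proportional to

$$E_x=\exp\!\Big(\frac{\kappa_x+\Lambda(g(x))}{2}\Big)\sinh\!\Big(\frac{\delta_x(0)+\mu\cdot d(x)}{2}\Big).$$

Rescaling a source multiplies all $E_x$ by the same factor.

Suppose $\Lambda=0$. Give source $t$ width 1 everywhere, and let its lower endpoint at $x$ tend to zero. If $\mu_t>0$, then $E_x\to\infty$ while the other $E_y$ stay fixed, contrary to (2). So $\mu=0$ and (i) holds.

Suppose $\Lambda\ne0$. Take all sources to be probabilities and vary their weights at $x$. Since $\Lambda$ is unbounded above, (2) forces $\delta_x(0)=0$. If also $\mu=0$, then (ii) holds.

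It remains to treat $\mu_t>0$ for some $t$. Let the other sources be probabilities, and give source $t$ width 1 at $x,y$ and width 0 elsewhere. Then (2) gives $E_x=E_y$. The data at $x$ and $y$ vary independently, so $E_x$ is constant. Hence $\Lambda_s=0$ for $s\ne t$, and

$$2\exp\!\Big(\tfrac12\Lambda_t\big(\log(l(l+1))\big)\Big)\sinh\!\Big(\frac{\mu_t}{2}\log\frac{l+1}{l}\Big)$$

is a positive constant for $l>0$. This makes $\Lambda_t$ continuous, so $\Lambda_t(c)=\lambda c$. The expression becomes

$$(l+1)^p\,l^q-(l+1)^q\,l^p,\qquad p=\frac{\lambda+\mu_t}{2}>q=\frac{\lambda-\mu_t}{2}.$$

Letting $l\to0$ shows that $q=0$ and that the constant is 1. Taking $l=1$ then gives $p=1$. Thus $\lambda=\mu_t=1$, and $E_x=E_y$ gives $\kappa_x=\kappa_y$. No other $\mu_s$ is positive, since the same argument would give $\Lambda_t=0$. Now (5) and (7) yield (iii). □

On a pair, the FH conditional determines the whole set of conditional probabilities. Theorem 4 therefore applies even if nodes exchange these sets in full.

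### 3.2. Rules that are local on every sub-frame

**Theorem 5.** *Let $n\ge4$. A rule $F:\mathscr B(\Theta)^N\to\mathscr B(\Theta)$ is local and not blind iff there is a source $t$ such that $F(\mathbf v)=v_t$ for every profile.*

**Proof.** Such a projection is clearly local and not blind. For the converse we apply Theorem 4.

Suppose (ii) holds. Let source $t$ be a star source with interval $[1,1+e]$ at $x$ and $y$ and weight 1 at $z$. Replace it by an extension of its conditional on $A=\{x,y,z\}$. By locality, $v'(x)/v'(z)$ is unchanged. By (3), $g_t(x)-g_t(z)$ changes by

$$\log\frac{3(3+2e)}{(3+e)^2}.$$

For $e\ge0$ this takes every value in $(-\infty,0]$. Thus $\Lambda_t=0$ for every $t$, a contradiction.

So (iii) holds. Write $v=v_t$ and $u=u_t$. Let $A$ be a proper subset with $|A|\ge2$, and let $\hat{\mathbf v}$ consist of extensions of the conditionals $v_s|A$. In $F(\hat{\mathbf v})$, all elements outside $A$ have width zero. Every non-singleton focal element therefore lies in $A$, and conditioning on $A$ merely renormalizes. By locality and (iii), there is a number $\tau_A$, depending only on the source conditionals on $A$, such that

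$$v(x|A)=(1+\tau_A)\,v'(x|A),\qquad u(x|A)=(1+\tau_A)\,u'(x|A),\qquad x\in A. \tag{8}$$

Put $B=A-x$. Using (1) and (iii), we rewrite (8) as

$$\frac{v'(B)}\sigma-v(B)=\tau_A\big(v(B)+u(x)\big),\qquad \frac{u'(B)}\sigma-u(B)=\tau_A\big(u(B)+v(x)\big). \tag{9}$$

We claim that $\tau_A=0$. We may work in the profile $\hat{\mathbf v}$, where both right sides of (9) equal $\tau_Av(A)$. Choose $y\notin A$, so that $u(y)=v(y)$. Applying (9) also to $B\cup\{y\}$ gives

$$\tau_Av(A)=\tau_{B\cup\{y\}}\big(v(B)+v(y)\big)=\tau_{B\cup\{y\}}\big(u(B)+v(y)\big).$$

If $\tau_A\ne0$, then $v(B)=u(B)$, and hence $v(x)=u(x)$. This holds for every $x\in A$. Both conditionals in (8) are then probabilities, and summing over $x$ gives $\tau_A=0$. This proves the claim.

Thus in every profile $v'(B)=\sigma v(B)$ and $u'(B)=\sigma u(B)$ whenever $|B|\le n-2$. For $|B|=2$, the identity $v'(B)+u'(\Theta-B)=1$ gives $\sigma=1$. Sets of size $n-1$ are covered by $v'(\Theta-x)=1-u'(x)$. □

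The bound on $n$ is sharp. The probability-valued rule

$$v'(x)\ \propto\ \prod_{t=1}^N\big(v_t(x)u_t(x)\big)^{1/(2N)} \tag{10}$$

is symmetric, not blind, and local on pairs. For $n=3$ it is therefore local.

### 3.3. A consequence for updating

The strategy of [4] updates $v$ on a proposition $E$ by

$$U(v)=\alpha\,v+(1-\alpha)\,v|E,$$

where $v|E$ is regarded as a belief function on $\Theta$. If updating and then conditioning on $A$ can be reproduced by conditioning first, then $U$ is local on $A$.

**Corollary 6.** *Let $n\ge4$ and $\emptyset\ne E\subsetneq\Theta$. Let $\alpha\in(0,1]$ be an arbitrary function of $v\in\mathscr B(\Theta)$. Then $U$ is local only if $\alpha\equiv1$.*

**Proof.** On probabilities, $U$ preserves the odds between two elements on the same side of $E$, so it is not blind. Theorem 5 with $N=1$ gives $U(v)=v$. Evaluating at a singleton outside $E$ gives $\alpha=1$. □

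For probabilities alone, non-trivial local weights do exist. The choice $\alpha=1/(1+kP(E))$ multiplies $P$ on $E$ by the constant $1+k$ and renormalizes.

## 4. Combining evidence with errors

We now relax locality and enlarge the setting. Source $t$ is a positive belief function on its own finite frame $\Theta_t\supseteq\Theta$. A *set-valued rule* assigns to each profile a nonempty compact convex set of strictly positive probabilities on a fixed finite frame $\Theta'\supseteq\Theta$.

The rule is *belief-valued* if each output is the core of a belief function. More generally, it *uses event bounds* if each output has the form $\{P:P(B)\ge\ell(B)\text{ for all }B\subseteq\Theta'\}$ for some set function $\ell$.

All elements and conditioning sets below lie in $\Theta$. For $x\notin D\ne\emptyset$, let $R(x,D)$ be the minimum of $P(x)/P(D)$ over the output. These fused lower odds satisfy

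$$R(x,z)\ge R(x,y)R(y,z),\qquad \frac{\min_{y\in D}R(x,y)}{|D|}\le R(x,D)\le\min_{y\in D}R(x,y). \tag{11}$$

For a belief-valued rule, $R(x,D)=v'(x)/u'(D)$. We write $r_t(x,y)=v_t(x)/u_t(y)$ for the lower odds of source $t$.

### 4.1. The main result

**Definition 7** (*Unanimity, stability and reversal*).

(i) A rule *preserves unanimous near-certainty* if for every $L$ there is $G$ such that $\min_t r_t(x,y)\ge G$ implies $R(x,y)\ge L$.

(ii) It *carries $M$ to $L$* if the following holds whenever $|A|\in\{2,3\}$, $x\in A$, and two profiles agree on $A$: if $R(x,A-x)\ge M$ in one, then $R(x,A-x)\ge L$ in the other.

(iii) It is *stable* if, for every $L$, it carries some $M$ to $L$.

(iv) It *has total reversals* if it carries no $M$ to any $\varepsilon>0$.

A rule that is local up to a bounded factor in the odds is stable. A belief-valued rule has total reversals exactly when, for every $\eta>0$, two profiles agreeing on some pair or triple $A$ give

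$$v'(x|A)\ge1-\eta\quad\text{in one,}\qquad v'(x|A)\le\eta\quad\text{in the other.}$$

Even a guarantee that such beliefs never differ by more than $0.99$ excludes total reversals.

**Theorem 8.** *Let $|\Theta|\ge5$, and let $F$ be a set-valued rule that preserves unanimous near-certainty. Assume that either*

(A) *$F$ is belief-valued and does not have total reversals, or*

(B) *$F$ is stable.*

*Then there are a nonempty set $V$ of sources and a constant $C$ such that, for every profile and all distinct $x,y\in\Theta$,*

$$\min_{t\in V}r_t(x,y)\ge C\ \Longrightarrow\ R(x,y)\ge1/C, \tag{12}$$

$$R(x,y)\ge C\ \Longrightarrow\ \min_{t\in V}r_t(x,y)\ge1/C. \tag{13}$$

*If $F$ uses event bounds, and in particular in case* (A)*, then $|V|=1$.*

We call $V$ an *oligarchy*, and its member a *weak dictator* when $|V|=1$. The constant $C$ does not depend on the evidence of the other sources, however strong that evidence is. The proof occupies Sections 4.2–4.4.

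### 4.2. Winning patterns

Choose $0<\varepsilon\le1\le M$ such that $F$ carries $M$ to $\varepsilon$. In case (A) put $M_1=M$. In case (B) choose $M_1\ge M$ that is carried to $M$. Put $L=2M_1^2/\varepsilon^2$, and choose $G\ge1$ for this $L$ as in Definition 7(i).

A *pattern* $[a,b]$ consists of vectors $0<a\le b$ in $\mathbb R^N$. It is a *point* if $a=b$. Operations and inequalities are coordinatewise, and a scalar stands for a constant vector. Intervals and weights in a profile will also be specified by vectors, with one coordinate for each source.

A profile *shows* $[a,b]$ at $(x,z)$ if

$$a_t=\frac{v_t(x)}{u_t(z)},\qquad b_t=\frac{u_t(x)}{v_t(z)}\qquad\text{for all }t.$$

These numbers determine the source conditionals on $\{x,z\}$. The pattern *wins at $(x,z)$* if every profile showing it there has $R(x,z)\ge\varepsilon$. By the choice of $M$, it suffices that one such profile has $R(x,z)\ge M$. A pattern is *winning* if it wins at every ordered pair. For example, the point $G$ is winning.

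**Lemma 9.**

(i) *If $[a,b]$ wins at some pair and $\lambda\ge G^3$ is a vector, then $\lambda[a,b]$ is winning.*

(ii) *If the points $c,\tilde c$ are winning, so is the point $G^4c\tilde c$.*

(iii) *If $[a,b]$ is winning, so is the point $G^4ab$.*

(iv) *If $[a,b]$ is winning, so is every pattern $[\tilde a,\tilde b]$ with $\tilde a\ge G^4b$.*

**Proof.** All the profiles below can be built from star sources.

(i) Suppose $[a,b]$ wins at $(x,z)$, and put $\nu=\lambda^{1/3}\ge G$. Give $x$ the interval $[a,b]$, give $z$ weight 1, and give a third element $w$ weight $1/\nu$. By (11), $R(x,w)\ge\varepsilon L\ge M$. So $\nu[a,b]$ wins at $(x,w)$. Giving $w,x,z$ the intervals $\nu,\ 1,\ [1/b,1/a]$ shows similarly that it wins at $(w,z)$.

Thus either member of the pair can be replaced by an element outside the pair, at the cost of a factor $\nu$. Any pair $(x',z')$ can be reached in exactly three replacements. If $z'\ne z$, pass through $(p,z)$ and $(p,z')$, where $p\notin\{x,z,x',z'\}$. If $z'=z$, pass through $(p,z)$ and $(q,z)$, where $p\ne q$ lie outside $\{x,z,x'\}$.

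(ii) Give four elements the weights $Gc\tilde c,\ G\tilde c,\ \tilde c,\ 1$. The fused lower odds of the first against the last are at least $\varepsilon^2L\ge M$. Apply (i).

(iii) Argue in the same way with the intervals $ab,\ [a,b],\ 1,\ 1/G$.

(iv) Use the three intervals $G^{-3}[\tilde a,\tilde b],\ [a,b],\ 1$. The fused lower odds of the first against the last are at least $L\varepsilon\ge M$. Apply (i). □

### 4.3. A source that can be overruled can be ignored

Define

$$V=\big\{t:\ \inf\{a_t:[a,b]\text{ is winning}\}>0\big\}. \tag{14}$$

A source outside $V$ can be overruled, but the others might need ever stronger evidence to do so. This is how geometric pooling behaves on probabilities. The next lemma shows that, for belief functions, evidence of bounded strength is enough.

**Lemma 10.** *Let $t\notin V$. There is a constant $K$ such that, for every $Y\ge1$, some winning point $c$ satisfies $c_t\le KY^{-1/4}$ and $c_s\le K$ for all $s\ne t$.*

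**Proof.** *Step 1: an auxiliary pattern.* For each $T\ge1$ there is a winning pattern $[p,q]$ with

$$p_t=1/T,\qquad q_t\ge1,\qquad p_s\ge1\quad(s\ne t). \tag{15}$$

Indeed, take a winning $[a,b]$ with $a_t\le G^{-4}T^{-2}$. If $b_t\le G^{-4}T^{-1}$, apply Lemma 9(iv) with $t$-th interval $[1/T,1]$. Otherwise apply Lemma 9(i) with $\lambda_t=1/(Ta_t)\ge G^4T$. In both cases choose the other coordinates sufficiently large.

*Step 2: transforming a winning pattern.* Let $[a,b]$ be any winning pattern, let $T\ge1$, and take $[p,q]$ as in (15). Choose five distinct elements $x,w,z,y,\omega$. Form star sources with hub $\omega$ and intervals

$$x:\ G[a,b],\qquad w:\ G,\qquad z:\ 1,\qquad y:\ [1/q,1/p].$$

Then $R(x,w)\ge\varepsilon$, $R(w,z)\ge L$ and $R(z,y)\ge\varepsilon$. By (11),

$$R(x,\{y,z\})\ge\varepsilon^2L/2\ge M_1. \tag{16}$$

Condition every source on $A=\{x,y,z\}$. The resulting vectors $X^\pm,Z^\pm$ are given by (3) with $l=Ga$ and $h=Gb$, where

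$$y_t^-\le1,\qquad y_t^+=T,\qquad y_s^-\le y_s^+\le1\quad(s\ne t). \tag{17}$$

Put $\rho=(X^-X^+Z^-Z^+)^{1/4}$. Extend these conditionals by giving $w$ the weight $G\rho$ and $\omega$ the weight $\rho$. The new profile agrees with the old one on $A$. Denote its fused lower odds by $\tilde R$.

In case (B), (16) and (11) give $\tilde R(x,z)\ge M$. In case (A) they give $\tilde R(x,z)\ge\varepsilon$. The output is then a belief function, so

$$\tilde R(x,\omega)\,\tilde R(w,z)=\tilde R(x,z)\,\tilde R(w,\omega)\ge\varepsilon L\ge M^2.$$

In either case, $\tilde R\ge M$ at one of the pairs $(x,z)$, $(x,\omega)$, $(w,z)$. By Lemma 9(i), one of the following patterns is winning:

$$G^3\Big[\frac{X^-}{Z^+},\frac{X^+}{Z^-}\Big],\qquad G^3\Big[\frac{X^-}{\rho},\frac{X^+}{\rho}\Big],\qquad G^4\Big[\frac{\rho}{Z^+},\frac{\rho}{Z^-}\Big]. \tag{18}$$

*Step 3: two applications.* Write $\asymp$ for equality up to positive factors bounded above and below in terms of $G$ alone. For $s\ne t$, (3) and (17) show that if $a_s\asymp b_s\asymp1$, then the same holds for all three patterns in (18).

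First apply Step 2 to the point $G$, with $T=Y$. In coordinate $t$,

$$X^-\asymp Z^-\asymp Y^{-1},\qquad X^+\asymp Z^+\asymp1,\qquad \rho\asymp Y^{-1/2}.$$

We obtain a winning pattern with $a_t\asymp1/W$ and $b_t\asymp W$, where $W=Y$ or $W=\sqrt Y$.

Apply Step 2 to this pattern, with $T=W$. In coordinate $t$ we now have

$$X^-\asymp W^{-2},\qquad Z^-\asymp W^{-1},\qquad X^+\asymp Z^+\asymp1,\qquad \rho\asymp W^{-3/4}.$$

The products of the two endpoints in (18) have orders $W^{-1}$, $W^{-1/2}$ and $W^{-1/2}$, respectively. Each is $O(Y^{-1/4})$. In every other coordinate the product has order 1. Lemma 9(iii) gives the required point. □

### 4.4. Proof of Theorem 8

Take $V$ from (14). If $R(x,y)\ge M$ in a profile showing $[a,b]$ at $(x,y)$, then $G^3[a,b]$ is winning. So $a_t=r_t(x,y)$ is bounded away from zero for $t\in V$. This gives (13).

If $V$ contains every source, (12) follows from the choice of $G$. Otherwise multiply the points of Lemma 10 over all $t\notin V$, using Lemma 9(ii). For a constant $K'$ and every $Y\ge1$, this gives a winning point $c$ with

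$$c_t\le K'\quad(t\in V),\qquad c_t\le K'Y^{-1/4}\quad(t\notin V).$$

Let $[a,b]$ be any pattern with $a_t\ge G^4K'$ for all $t\in V$. For large $Y$ we have $a\ge G^4c$, so the pattern is winning by Lemma 9(iv). This gives (12).

If $V$ were empty, every pattern would be winning. A profile showing $G$ at $(x,y)$ would then have $R(x,y)R(y,x)\ge L\varepsilon>1$, which is impossible.

Finally, suppose $F$ uses event bounds. Let $v'(x)$ and $u'(x)$ be the minimum and maximum of $P(x)$ over the output. We use Hoffman's theorem [20]: for each matrix $Q$ there is a constant $H$ such that, whenever $Q\xi\le f$ is solvable, every vector $\xi_0$ lies within $H\|(Q\xi_0-f)^+\|_\infty$ of a solution in the maximum norm.

Apply this to the inequalities describing the output, together with $P(y)\ge u'(y)$. Start from a member of the output that minimizes $P(x)$. We obtain a member with $P(y)=u'(y)$ and $P(x)\le v'(x)+Hu'(y)$. Hence

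$$\frac{v'(x)}{u'(y)}\le R(x,y)\le\frac{v'(x)}{u'(y)}+H, \tag{19}$$

where $H$ depends only on $|\Theta'|$.

Choose $G'$ so that unanimous lower odds of at least $G'$ give $R\ge C+H$. Give four elements $x_1,y_1,x_2,y_2$ the weights $G'\lambda,\ \lambda,\ G',\ 1$. By (19),

$$R(x_1,y_2)R(x_2,y_1)\ge\frac{v'(x_1)}{u'(y_1)}\cdot\frac{v'(x_2)}{u'(y_2)}\ge C^2.$$

So one factor on the left is at least $C$. If $V$ contained distinct sources $t,s$, we could take $\lambda_t$ small and $\lambda_s$ large, making both $r_t(x_1,y_2)$ and $r_s(x_2,y_1)$ less than $1/C$. This contradicts (13), so $|V|=1$. □

### 4.5. Consequences

**Corollary 11.** *Let $n\ge5$, and let $F:\mathscr B(\Theta)^N\to\mathscr B(\Theta)$ preserve unanimous near-certainty. Then $F$ has total reversals if either*

(i) *$N\ge2$ and $F$ is symmetric in the sources, or*

(ii) *its output is always a probability.*

**Proof.** Otherwise Theorem 8 provides a weak dictator $t$. In case (i), symmetry makes (13) hold for every source. The last argument of Section 4.4 excludes this.

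In case (ii), give $x,y$ the weights $G',1$ in every source, with $G'$ large enough to ensure $R(x,y)\ge C^2$. Give $z$ the interval $[\eta,1/\eta]$ in source $t$. Since the output is a probability, $R(x,z)R(z,y)=R(x,y)$, so one factor is at least $C$. But $r_t(x,z)=G'\eta$ and $r_t(z,y)=\eta$. For small $\eta$ this contradicts (13). □

We add three remarks.

(1) By (11), a weak dictator $t$ of a belief-valued rule has the following power. There is $\eta>0$ such that, for all $x\in A\subseteq\Theta$, if either of $v_t(x|A)$ and $v'(x|A)$ is at least $1-\eta$, then the other is at least $\eta$.

(2) Corollary 11(i) covers Dempster's rule and averaging. With $N=1$, part (ii) covers the pignistic and plausibility transforms.

(3) Every nonempty $V$ occurs in case (B). The convex hull of the cores of the sources in $V$ has $R(x,D)=\min_{t\in V}v_t(x)/u_t(D)$, so this rule is stable and preserves unanimous near-certainty. Theorem 8 says that every rule with these two properties agrees with such a hull in the sense of (12) and (13).

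## 5. Example

For a particular rule, reversals can be explicit and can occur on four elements. Let $\Theta=\{x,y,z,\omega\}$ and $A=\{x,y,z\}$. Let $v_1$ be the star source with interval $[1,k^2]$ at $x$ and $y$ and weight 1 at $z$. Let $\hat v_1$ be an extension of $v_1|A$. Table 1 shows the masses for $k=2$. Both conditionals give $x$ and $y$ the interval $[1/6,2/3]$, and $z$ the interval $[1/9,1/3]$.

**Table 1.** Two sources with the same conditional on $A$.

| Source | $x$ | $y$ | $z$ | $\omega$ | $\{x,\omega\}$ | $\{y,\omega\}$ | $\{x,y\}$ | $\{x,z\}$ | $\{y,z\}$ | $A$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $v_1$ | 0.10 | 0.10 | 0.10 | 0.10 | 0.30 | 0.30 | 0 | 0 | 0 | 0 |
| $\hat v_1$ | 0.15 | 0.15 | 0.10 | 0.10 | 0 | 0 | 0.30 | 0.05 | 0.05 | 0.10 |

Let $v_2$ be the probability proportional to $(1,1,k,1)$. Dempster's rule multiplies it by the singleton plausibilities of the first source and renormalizes. By (3), the fused belief in $z$ given $A$ is

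$$\frac1{2k+1}\quad\text{for }(v_1,v_2),\qquad\qquad \frac{k^2+2}{k^2+6k+2}\quad\text{for }(\hat v_1,v_2).$$

For $k=1000$ these are about $0.0005$ and $0.994$. The relay node of Section 1 holds exactly the same information in both cases. On five elements, Corollary 11 shows that no other symmetric belief-valued rule preserving unanimous near-certainty avoids this behaviour.

## 6. Conclusion and future research directions

The conditional approach lets a node work only with the propositions in its own frame. For FH conditioning of positive belief functions, its answers cannot be made consistent with those obtained on the full frame while several sources retain comparable influence. Exact consistency on four elements leaves only projections and blind rules. On five shared elements, preserving unanimous near-certainty and merely avoiding total reversals already force a weak dictator. Nor can non-trivial, positive inertia weights make the updating strategy of [4] commute with conditioning on four or more elements.

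A designer can avoid these conclusions by using Dempster's conditioning, by restricting the sources to probabilities, or by retaining a convex hull that event bounds do not describe. One can also transmit more than FH conditionals. For example, the full sets of conditional probabilities suffice to evaluate (10), at the price of an output that records no ignorance.

Two questions remain. We do not know whether Theorem 8 holds on four elements; on three, the rule (10) already violates Corollary 11. Our reversals also use very wide ranges of odds. It would be useful to find the smallest discrepancy a symmetric rule can achieve when all ratios $u_t(x)/v_t(x)$ are bounded by a given constant.
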